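# A lower bound for locating a change of homophily from one snapshot of the KPA network

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-groups preferential attachment (KPA) model of Tian, Zhang and Jiang combines rich-get-richer with homophily. Each step adds a node with probability $q$ and otherwise joins two existing nodes. Suppose that the homophily parameter changes from $\theta_1$ to $\theta_2$ at a time $\tau\in[n,2n]$, and that only the graph at time $T\ge4n$ and its group labels are observed. The parameters are fixed, and $0<q<1$.

We show that the minimax error of locating $\tau$ has order
$$\min\{n^{q/2}T^{(1-q)/2},\ n^{(1+q(2-\theta_1))/2},\ n\},$$
up to a factor $\sqrt{\log n}$. The lower bound holds for every estimator. The upper bound is attained by an estimator that uses $n$ and the model parameters. If $q>1/(2-\theta_1)$, a change polynomially earlier than $T^{(1-q)/(2-q)}$ cannot be located with vanishing relative error. If $q\le1/(2-\theta_1)$, it can be whenever $n\to\infty$, however large $T$ is.

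*Keywords:* preferential attachment, homophily, change point, snapshot, minimax lower bound.

## 1. Introduction

"Snapshot" data record who is connected to whom, but not when the connections were made. A natural question is how much of the network's past they retain.

Tian, Zhang and Jiang [1] introduced the KPA model, which adds a homophily parameter $\theta$ to the model with vertex-steps and edge-steps of [8]. They estimate a constant $\theta$ consistently from a snapshot (their Theorem 6). From the whole history, they locate a change point $\tau\asymp T$ with error $o_P(T)$ (their Theorem 7). We ask how far the second result can be improved, in particular when the data are those of the first and the change may be early.

Change points have mainly been studied in models without groups or edge-steps. Consistent estimators for $\tau\asymp T$ are given in [2], [3] and [4]. In [3], a change at time $T^\gamma$ is shown to affect the maximal degree of a growing tree. Late changes in a snapshot are treated in [5], [6] and [7]. The closest result is that of Du, Gong and Xu [7]: for affine preferential attachment with $\tau\ge\varepsilon T$, no snapshot estimator has error $o(\sqrt T)$, which matches [2]. Their argument discards the steps after the change, so it cannot give a bound beyond $\sqrt\tau$.

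In the KPA model those later steps destroy information, and the error for an early change is polynomially larger than $\sqrt\tau$. Informally, a snapshot holds two records of the change.

1. [Edges] The early edges reflect $\theta_1$, but later edge-steps place about $\tau^qT^{1-q}$ further edges among the same nodes. The square root of this number is the first term of the rate.
2. [Degrees] The degree shares of the groups fluctuate, and they return to their limits at a speed that depends on $\theta$. The degrees of old nodes preserve a trace of this return. The trace locates $\tau$ when $q\le1/(2-\theta_1)$, which is the boundary that appears in the concentration bounds of [1, Theorem 2].

Our lower bound shows that no other feature of the graph improves the rate by more than a factor $\sqrt{\log n}$.

We take from [7] the reduction to neighbouring change points, and from [6] the idea of permuting the arrival times of leaves. The new step exchanges the edge with which a node arrives for a later edge-step of that node, and then postpones the informative edge to a time of order $T$.

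Section 2 describes the model, and Section 3 states the main estimate. Section 4 treats estimation, and Section 5 treats early change points. Section 6 contains the proofs.

## 2. Model

Let $g_u$ be the group of node $u$ and $d_u(t)$ its degree in $G_t$. Let $D_t^k$ be the total degree of group $k$, and put $S_t=2t+n_0$ and $P_t^k=D_t^k/S_t$. If step $t+1$ uses the homophily parameter $\theta$, set
$$\kappa_t^{kl}=\theta+(1-\theta)\mathbf 1_{\{k=l\}}/P_t^l .$$
By Lemmas 1–2 of [1], the step either joins a new node of group $k$ to $u$ (a vertex-step), or adds an edge $(w,u)$ between existing nodes (an edge-step). The respective probabilities are
$$\pi_t^v(k,u)=qp_k\frac{d_u(t)}{S_t}\kappa_t^{kg_u},\qquad \pi_t^e(w,u)=(1-q)\frac{d_w(t)d_u(t)}{S_t^2}\kappa_t^{g_wg_u}.\tag{1}$$
Loops and multiple edges are allowed.

**Assumption 1.** $K\ge2$, all $p_k>0$, and $0<q<1$. The graph $G_0$ has $p_kn_0$ nodes from group $k$, each carrying one half-edge. Group labels are observed.

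**Assumption 2.** Steps $1,\dots,\tau$ use $\theta_1$ and later steps use $\theta_2$, where $\theta_1\ne\theta_2$ lie in $(0,1]$. All parameters except $\tau$ are fixed and known.

**Assumption 3.** $n\le\tau\le2n$ and $T\ge4n$, where $n$ is known.

The snapshot is $G_T$ up to isomorphisms that preserve groups. Its law is $Q_\tau$, and the law of the history is $\mathbb P_\tau$, with filtration $(\mathcal F_t)$. The lower bounds remain valid if the direction of each edge is also observed.

Write $a=1-q/2$ and $\rho_i=q(2-\theta_i)\in[q,2)$. For $u$ in group $l$, Equation (1) gives
$$E(d_u(t+1)\mid\mathcal F_t)=(1+\lambda_t^l)d_u(t),\qquad \lambda_t^l=\frac{2a-q(1-\theta)(1-p_l/P_t^l)}{S_t}.\tag{2}$$

Constants $c,C$ depend only on the fixed parameters. Statements with $O_P$ are uniform in $\tau$ and $T$ as $n\to\infty$.

## 3. Asymptotic results

The strengths of the two records are
$$\eta_n=\Big(\frac nT\Big)^{(1-q)/2},\qquad 
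\epsilon_n=\begin{cases}n^{-1/2},&\rho_1>1,\\ (n^{-1}\log n)^{1/2},&\rho_1=1,\\ n^{-\rho_1/2},&\rho_1<1.\end{cases}\tag{3}$$

**Theorem 1.** *Under Assumptions 1–2, for $2\le\tau\le T/2$,*
$$d_{TV}(Q_{\tau-1},Q_\tau)\le C\,\frac{\epsilon_\tau+\eta_\tau\sqrt{\log\tau}}{\sqrt\tau}.$$

For example, if $\rho_1>1$ and $T$ is large enough, changing $\theta$ at one step changes the law of the snapshot by only $O(1/\tau)$.

## 4. Estimation of the change point

### 4.1. With historical information

For comparison, a standard likelihood argument gives a bounded error from the full history.

**Theorem 2.** *Under Assumptions 1–2, any maximizer $\hat\tau_{\rm mle}\in\{0,\dots,T\}$ of the likelihood of $\{G_t\}_{t=0}^T$ satisfies $\mathbb P_\tau(|\hat\tau_{\rm mle}-\tau|\ge j)\le Ce^{-cj}$ for all $j\ge 0$ and $\tau\le T$.*

### 4.2. Snapshot

Let
$$\underline r=\frac{\sqrt n}{\epsilon_n+\eta_n\sqrt{\log n}},\qquad r=\frac{\sqrt n}{\epsilon_n+\eta_n}.\tag{4}$$

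**Theorem 3.** *Under Assumptions 1–3, for each $\delta>0$ there is $c_\delta>0$ with the following property. For all large $n$ and all $T\ge4n$, every estimator $\hat\tau$ based on the snapshot satisfies*
$$\max_{n\le\tau\le2n}\mathbb P_\tau(|\hat\tau-\tau|\ge c_\delta\underline r)\ge1-\delta .$$

We now construct an estimator, using only group 1. For $y>0$, put $m^*=(T/n)^a$, $z=m^*/(m^*+y)$, and
$$M(y)=\frac1{m^*}\sum_{g_u=1}d_u(1-z^{d_u+1}),\qquad Y(y)=\sum_{(w,u)}(1-z^{d_w})(1-z^{d_u}).$$
The degrees are those of $G_T$. The second sum runs over the edges within group 1, except that each loop contributes $1$.

Call $(x,\sigma)$ *admissible* if $|x|\le\epsilon_n\log n$ and $\sigma\in[n,2n]$. Let $\theta_\sigma(s)$ equal $\theta_1$ for $s\le\sigma$ and $\theta_2$ otherwise. For $\sqrt n\le t\le T$, define
$$\begin{aligned}
\bar P_t&=p_1+x\exp\Big(-\int_n^t\frac{q(2-\theta_\sigma(s))}{2s}ds\Big),\\
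\bar m_t&=\Big(\frac tn\Big)^a\exp\Big(\int_t^T\frac{q(1-\theta_\sigma(s))}{2s}\Big(1-\frac{p_1}{\bar P_s}\Big)ds\Big),\qquad \bar z_t=\frac{\bar m_t}{\bar m_t+y},\\
\bar M_t(y)&=\frac{2t\bar P_t}{\bar m_t}-qp_1\int_{\sqrt n}^t\frac{\bar z_s^2}{\bar m_s}ds,\\
\bar H_t(y)&=(1-q)\Big(\frac{\bar m_t\bar M_t}{2t}\Big)^2+qp_1(1-\bar z_t)\frac{\bar m_t\bar M_t}{2t}.
\end{aligned}\tag{5}$$

*Stage 1.* Let $(\hat x,\tilde\tau)$ be an admissible pair minimizing $\max_{1\le y\le2}|\partial_yM(y)-\partial_y\bar M_T(y)|$. If $\eta_n<\epsilon_n$, set $\hat\tau=\tilde\tau$.

*Stage 2.* Otherwise, fix the functions (5) at $(\hat x,\tilde\tau)$ and put
$$V(y,\sigma)=\frac{n^2Y(y)}{M(y)^2}-\frac{n^2}{\bar M_T(y)^2}\int_{\sqrt n}^T\Big(\theta_\sigma(t)+\frac{1-\theta_\sigma(t)}{\bar P_t}\Big)\bar H_t(y)\,dt .$$
Let $\hat\tau$ minimize $|V(1,\sigma)-\mathbf 1_{\{T\ge Ln\}}V(L,\sigma)|$ over $\sigma\in[n,2n]$, where $L\ge2$ is a sufficiently large constant.

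**Theorem 4.** *Under Assumptions 1–3, this estimator satisfies $|\hat\tau-\tau|=O_P(r)$.*

Theorems 3 and 4 agree up to constants when $\eta_n\sqrt{\log n}=O(\epsilon_n)$. Otherwise they differ by a factor of at most $\sqrt{\log n}$, which we have not removed.

## 5. Early change points of $\theta$

Both corollaries follow by substituting (3) into (4).

**Corollary 1.** *Under Assumptions 1–3, let $n=\lfloor T^\gamma\rfloor$ with $0<\gamma<1$. The minimax error in probability from a snapshot is $T^{e(\gamma)+o(1)}$, where*
$$e(\gamma)=\min\Big\{\frac{1-q+q\gamma}2,\ \frac{(1+\rho_1)\gamma}2,\ \gamma\Big\}.$$
*If $\gamma<(1-q)/(1-q+\min(1,\rho_1))$, its exact order is $\sqrt n/\epsilon_n$.*

**Corollary 2.** *Under Assumptions 1–3, let $n\to\infty$. Call a snapshot estimator consistent if $\hat\tau/\tau\to1$ in probability, uniformly over $\tau\in[n,2n]$.*

1. *Let $q>1/(2-\theta_1)$. A consistent estimator exists if $n^{2-q}/T^{1-q}\to\infty$, and none exists if $n^{2-q}\log n=O(T^{1-q})$.*
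2. *Let $q\le1/(2-\theta_1)$. A consistent estimator exists for every sequence $T\ge4n$.*

## 6. Proofs

We write $X=O_2(b)$ when $(E|X|^2)^{1/2}\le Cb$. A step *touches* the ends of its edge.

The first lemma extends the calculation behind [1, Theorem 2]. Its three regimes are those of Friedman's urn [9]. Fix $b$ with $\max(1,\rho_1)/2<b<1$, and put $e_t=n^{-1/2}\max(1,n/t)^b$.

**Lemma 1.** *Fix a group $k$ and let $x_t=P_t^k-p_k$.*

*(a) $\mathbb P_\tau(|x_t|>t^{-q/4}\text{ for some }t\ge h)\le C\exp(-ch^{q/2})$.*

*(b) If $2\le n\le\tau$, then $x_n=O_2(\epsilon_n)$ and $\epsilon_n/|x_n|=O_P(1)$.*

*(c) Let $k=1$, and define $\bar P$ by (5) with $(x,\sigma)=(x_n,\tau)$. Under Assumption 3, uniformly in $\sqrt n\le t\le T$,*
$$|P_t^1-\bar P_t|=O_P\big(e_t\min(1,n/t)^{q/4}\big).$$

**Proof of Lemma 1.** Put $\rho(s)=q(2-\theta_\tau(s))$. By (2),
$$x_t=(1-\rho(t)/S_t)x_{t-1}+\zeta_t/S_t,$$
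where $\zeta_t$ is the centred increment of $D_t^k$, so $|\zeta_t|\le2$. Conditioning on the group of a new node shows that the conditional variance of $\zeta_t$ is at least $qp_k(1-p_k)$. With $\Pi_t=\prod_{s\le t}(1-\rho(s)/S_s)$, the process $x_t/\Pi_t$ is a martingale. For $s\le t$,
$$\Pi_t/\Pi_s=(1+O(1/s))\exp\Big(-\int_s^t\frac{\rho(v)}{2v}dv\Big)\le C(s/t)^{q/2}.$$
Since $\sum_{s\le t}s^{-2}(s/t)^q\le Ct^{-q}$, Azuma's inequality gives (a).

For (b) we may take $\theta\equiv\theta_1$. Then $Ex_n^2\asymp n^{-\rho_1}\sum_{s\le n}s^{\rho_1-2}\asymp\epsilon_n^2$. If $\rho_1\ge1$, the summands of $x_n$ are uniformly $o(\epsilon_n)$, and the conditional variance of $\zeta_t$ converges by (a). The martingale central limit theorem gives a nondegenerate normal limit for $x_n/\epsilon_n$.

If $\rho_1<1$, then $x_t/\Pi_t$ converges to some $X$. Given $\mathcal F_t$, the remainder $X-x_t/\Pi_t$ has mean zero, variance of order $t^{\rho_1-1}$ and fourth moment $O(t^{2\rho_1-2})$. Hence
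$$P(X\ne0\mid\mathcal F_t)\ge E(X^2\mid\mathcal F_t)^2/E(X^4\mid\mathcal F_t)\ge c .$$
Lévy's zero–one law gives $X\neq0$ almost surely.

For (c), take $t=2^in$ with $i\in\mathbb Z$. By Doob's inequality, the maximum of $|x_s-x_n\Pi_s/\Pi_n|$ over $s\in[t,2t]$ is $O_2(n^{-1/2}(n/t)^{q/2})$ if $i\ge0$. If $i<0$, it is $O_2(n^{-1/2}(n/t)^{b'})$ for any fixed $b'\in(\max(1,\rho_1)/2,b)$. After division by the bound in (c), these estimates are summable over $i$. Replacing $\Pi_s/\Pi_n$ by the exponential also stays within that bound. ∎

Given a large starting time $h$ and constants $m_h^l>0$, define $m_{s+1}^l=(1+\lambda_s^l)m_s^l$. If $u$ is a node or a set of nodes of group $l$, then $\xi_u(s)=d_u(s)/m_s^l$ is a martingale.

In all moment estimates, processes are stopped no later than the first failure after $h$ of the bound in Lemma 1(a), for any group. Until then, $\kappa_s^{kl}\asymp1$, $\lambda_s^l\asymp1/s$ and $m_s^l/m_j^l\asymp(s/j)^a$. An increment of $\xi_u$ has conditional variance at most $2\lambda_s^l\xi_u(s)/m_s^l$, and $\xi_u(j)\ge1/m_j^l$. Therefore
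$$E(\xi_u(s)^2\mid\mathcal F_j)\le C\xi_u(j)^2\qquad(s\ge j).\tag{6}$$

The next lemma is a discrete form of the generating function of the Yule process [10].

**Lemma 2.** *Let $u$ be a node of group $l$ and $d=d_u(s)$. For $|\arg y|\le\pi/4$, put $z_s=m_s^l/(m_s^l+y)$ and $\varphi=\min(1,d|y|/m_s^l)$. Before stopping,*
$$|z_{s+1}^d-z_s^d|\le C\varphi/s,\qquad |E(z_{s+1}^{d_u(s+1)}\mid\mathcal F_s)-z_s^d|\le C\varphi/s^2 .$$

**Proof of Lemma 2.** Write $z=z_{s+1}$ and $\lambda=\lambda_s^l$. Then $z_s^d=z^d(1+\lambda(1-z))^{-d}$, while the conditional mean equals
$$z^d\big(1-\lambda d(1-z)+(1-z)^2\pi_s^e(u,u)\big).$$
By Taylor's formula, the two differences are at most $C|z|^d(d|1-z|/s)^i$ with $i=1,2$ respectively. In the sector, $1-|z|\ge|1-z|/\sqrt2$, so $|z|^d(d|1-z|)^i\le C\varphi$. ∎

**Lemma 3.** *For each node $w$, let $X_w$ be a stopped martingale that starts from $0$ at or after the arrival of $w$. Suppose that its next value is predictable on the event that the next step does not touch $w$. Then $E(\sum_wX_w(t))^2\le C\sum_wEX_w(t)^2$.*

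**Proof of Lemma 3.** Condition on the past. The increments have the form $Y_w-EY_w$, where $Y_w=0$ unless $w$ is touched. At most two of the $Y_w$ are nonzero, so $\operatorname{Var}\sum Y_w\le2\sum EY_w^2$. With probability at least $c$ the step lies within another group. By Cauchy–Schwarz, $(EY_w)^2\le(1-c)EY_w^2$, so $EY_w^2\le C\operatorname{Var}Y_w$. Now sum over the steps. ∎

**Proof of Theorem 1.** Let $\tau$ be large and write $\eta=\eta_\tau$. After time $\tau$, both snapshot laws evolve by the same Markov kernel, so their distance does not increase with $T$. Since $\epsilon_\tau\ge\tau^{-1/2}$, we may assume that $\eta^{-2}\le\tau\log\tau$. In particular, $T\le\tau^C$.

*Step 1: the probability of a history.* By (1), a history $\omega$ with final degrees $d_u$ has probability
$$\mathbb P(\omega)=\prod_u(d_u-1)!\ \prod_{\rm loops}\frac d{d+1}\ \prod_sW_s .\tag{7}$$
Here $d$ is the degree just before the loop, and $W_s$ is $qp_k\kappa^{kl}/S$ or $(1-q)\kappa^{kl}/S^2$, according to the type and groups of step $s$. Regard $W_s$ as a function of the vector $D=D_{s-1}$, with $S=\sum_lD^l$.

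The probabilities (1) sum to one for all positive real degrees. Differentiating this identity in the degree of a node of group $l$ gives
$$E(\partial_l\log W_s\mid\mathcal F_{s-1})=-\lambda_{s-1}^l .$$
Put $h=\lfloor\tau/2\rfloor$, $m_h^l=1$ and $R_j^l=\exp\sum_{h<s\le j}\partial_l\log W_s$. Up to $O(1/\tau)$, the process $\log(R_s^lm_s^l)$ is then a martingale with increments $O(1/s)$.

We work under $\mathbb P_{\tau'}$, where $\tau'\in\{\tau-1,\tau\}$. Let $\mathcal C$ be the set of group 1 nodes of $G_h$, and let $V^l$ be the set of group $l$ nodes of $G_{\tau'}$. Let $\Xi_j$ be $1/\tau$ plus the largest value up to time $j$ of
$$|\log(R_s^lm_s^l)|,\qquad \Big|\log\frac{\xi_{\mathcal C}(s)}{\xi_{\mathcal C}(h)}\Big|\quad(s\ge h),\qquad \Big|\log\frac{\xi_{V^l}(s)}{\xi_{V^l}(\tau')}\Big|\quad(s\ge\tau').$$
Stop at the first time $N\ge h$ at which $\Xi_N>1$ or the bound in Lemma 1(a) fails. The two ratios are martingales with increments $O(\tau^{-1}(\tau/s)^a)$, and $2a>1$. Azuma's maximal inequality gives
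$$\mathbb P_{\tau'}(N\le T)\le C\exp(-c\tau^{q/2}),\qquad \Xi:=\Xi_{T\wedge N}=O_2(\tau^{-1/2}).\tag{8}$$
Also, $\Xi\le2$.

*Step 2: a signed step, and a bound for a late edge.* Fix a function $f$ of the snapshot with $|f|\le1$. For $s\ge\tau$, let $F_s(G)=E(f(G_T)\mid G_s=G)$. This function is the same under both laws and is invariant under isomorphisms. Since $F_s(G_s)$ is a bounded martingale, there is $t\in[3T/4,T-1]$ such that, under both laws,
$$E(F_{t+1}(G_{t+1})-F_t(G_t))^2\le C/T .$$
Fix this $t$, and call a history *regular* if $N>t$.

For $\mathcal F_t$-measurable weights $\psi(w,u)$, subtracting $F_t(G_t)$ and applying Cauchy–Schwarz gives
$$\Big|E\sum_{w,u}\psi(w,u)F_{t+1}(G_t+(w,u))\Big|\le E\Big|\sum_{w,u}\psi(w,u)\Big|+\Big(\frac CT\,E\sum_{w,u}\frac{\psi(w,u)^2}{\pi_t^e(w,u)}\Big)^{1/2}.\tag{9}$$
Our use of (9) is analogous to Bismut's integration by parts for diffusions [11].

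Since (1) is affine in $\theta$,
$$E_\tau f-E_{\tau-1}f=(\theta_1-\theta_2)(q\Delta_v+(1-q)\Delta_e),\qquad \Delta_\bullet=\sum_{\omega'}\mu_\bullet(\omega')F_{t+1}(G_{t+1}(\omega')).$$
Here $\omega'$ has length $t+1$, and its step $\tau$ is a vertex-step for $\mu_v$ and an edge-step for $\mu_e$. Denote that step by $(w,u)$, with groups $(k,l)$. The signed weights $\mu_v$ and $\mu_e$ are given by (7), with $W_\tau$ replaced by $c_{kl}/D^l$ and $c'_{kl}/(D^kD^l)$ respectively, where
$$c_{kl}=p_k(P^l-\mathbf 1_{\{k=l\}}),\qquad c'_{kl}=P^k(P^l-\mathbf 1_{\{k=l\}}).$$
Both $|\mu_v|$ and $|\mu_e|$ are at most $C(\mathbb P_\tau+\mathbb P_{\tau-1})$. Moreover,
$$\sum_lc_{kl}=\sum_lc'_{kl}=\sum_kc'_{kl}=0,\qquad \sum_kc_{kl}=P^l-p_l .$$

*Step 3: rearranging histories.* An *anchor* of a node $w\notin\mathcal C$ is an edge-step $(w,o)$ after time $\tau$ with $o\in\mathcal C$. Let $J_w$ be the time of its first anchor.

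We will transform $\omega'$ into a history $\omega$ by deleting or inserting at most three steps after time $h$. Every retained step will keep its value of $\theta$. At retained steps, the difference $v=D(\omega')-D(\omega)$ is bounded. Suppose that $\omega$ is regular and $v$ is constant over its steps $s\in(i,j]$. The second derivatives of $\log W_s$ are $O(s^{-2})$, so the ratios of corresponding weights satisfy
$$\prod_{i<s\le j}\frac{W'_s}{W_s}=e^{O(1/\tau)}\prod_l\Big(\frac{R_j^l}{R_i^l}\Big)^{v_l}.\tag{10}$$

Irregular $\omega$ can be discarded. Indeed, for any history $|\log(W_s'/W_s)|$ is $O(1/S)$, except at steps within a group $l$, where it is $O(1/D^l)$. Such steps increase $D^l$, so the sum is $O(\log T)$. Thus the ratios $|\mu(\omega')|/\mathbb P(\omega)$, and the number of $\omega'$ associated with one $\omega$, are at most $T^C$. By (8), irregular histories contribute $O(1/\tau)$.

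It remains to control the loop factors. Only the degrees of $w$, $u$ and the endpoint $o$ of the first anchor of $w$ will change. For a node $x$, let $\ell_x(s)$ be the sum of $d^{-2}$ over its loops in $\omega'$ during $(h,s]$, and let $\ell_x=\ell_x(t+1)\le2$. The loop factors of retained steps change by $\exp O(\ell_w+\ell_u+\ell_o)$.

Each of these three terms has mean $O(1/\tau)$ under either law. After a node has been selected, its $\ell$ has drift $O(s^{-2})$. Given that $u$ or $o$ is selected at a particular step, it equals a given existing node $x$ with probability at most $C\xi_x/\tau$. The process $\sum_{x\in G_{s\wedge\tau}}\xi_x(s)\ell_x(s)/\tau$ also has drift $O(s^{-2})$. Optional stopping at the selection time therefore bounds the contribution of earlier loops.

Finally, $\mathbf 1_{\{w=u\}}/d_u(\tau-1)$ has mean $O(1/\tau)$. We write $\simeq$ for equality, on regular $\omega$, up to a factor
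$$\exp O\big(1/\tau+\ell_w+\ell_u+\ell_o+\mathbf 1_{\{w=u\}}/d_u(\tau-1)\big).$$
Replacing $\mu(\omega')/\mathbb P(\omega)$ by a $\simeq$-equal quantity changes $\Delta_\bullet$ by $O(1/\tau)$. From now on, all quantities are evaluated in $\omega$, and all weights inserted in (9) carry the factor $\mathbf 1_{\{N>t\}}$.

*Step 4: edge-steps.* For $u\in V^l$, put
$$\beta(u)=\frac{d_u(t)R_t^l}{D_{\tau'}^lR_{\tau'}^l},\qquad B^l=\sum_{u\in V^l}\beta(u).$$
On regular histories,
$$B^l=e^{O(\Xi)},\qquad \sum_u\frac{T\beta(u)^2}{d_u(t)}\le C(T/\tau)^{q/2}.\tag{11}$$

To bound $\Delta_e$, delete step $\tau$ and take $\tau'=\tau-1$. This is a bijection between $\omega'$ and triples $(\omega,w,u)$ with $w,u\in G_{\tau-1}$. The final graph of $\omega'$ is $G_t(\omega)+(w,u)$. By (7) and (10),
$$\mu_e(\omega')/\mathbb P_{\tau-1}(\omega)\simeq c'_{kl}\beta(w)\beta(u).$$
The sum of these weights is $\sum_{k,l}c'_{kl}(B^k-1)(B^l-1)=O(\Xi^2)$. Equations (8), (9) and (11) give
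$$|\Delta_e|\le C/\tau+CT^{-1/2}(T/\tau)^{q/2}=C/\tau+C\eta/\sqrt\tau .$$

*Step 5: estimates for anchors.* Let $w\notin\mathcal C$ have degree one in $G_\tau$, and condition on $\mathcal F_\tau$ with $N>\tau$. Write $J=J_w$, $\xi=\xi_w$ and $\Lambda_j=\pi_j^e(w,\mathcal C)$. For $j<N$, we have $\Lambda_j\asymp\xi(j)\tau^{-1}(\tau/j)^q$.

For $j\ge2\tau$, put $i=\lceil j/2\rceil$ and $y=c(j/\tau)^{1-q}$. Since degrees do not decrease,
$$P(J\wedge N>j\mid\mathcal F_i)\le\mathbf 1_{\{N>i\}}e^{-y\xi(i)}\le\mathbf 1_{\{N>i\}}z_i^{d_w(i)} .$$
Lemma 2 now gives
$$P(J\wedge N>j)\le C\big((\tau/j)^{1-q}+1/\tau\big).\tag{12}$$
This bound is trivial for $\tau\le j<2\tau$.

Put $\chi_j=\mathbf 1_{\{j<J\wedge N\wedge t\}}$ and
$$\Psi_w=\xi(t)\sum_{j\ge\tau}\chi_j\Lambda_j/\xi(j).$$
As a process in $t$, stopped at $N$, the sum $\Psi_w+\mathbf 1_{\{J>t\}}$ is a martingale starting from $1$. We claim that
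$$E\Psi_w^2\le C,\qquad E(\Psi_w^2/\xi(t))\le C\log\tau.\tag{13}$$
The variables $\Lambda_j$ are the hazards of $J$, and $\xi(J-1)\le2\xi(J)$. Optional stopping gives
$$E\Big(\sum_{i\ge j}\chi_i\Lambda_i\Bigm|\mathcal F_j\Big)\le\chi_j,\qquad E\Big(\sum_{i\ge j}\chi_i\Lambda_i\xi(i)\Bigm|\mathcal F_j\Big)\le2\chi_j\xi(j).$$
Expand $\Psi_w^2$ as a double sum and condition at the later index. By (6), $E\Psi_w^2\le C\sum_jE\chi_j\Lambda_j\le C$. By the martingale property of $\xi$ and (12),
$$E\frac{\Psi_w^2}{\xi(t)}\le2\sum_jE\frac{\chi_j\Lambda_j}{\xi(j)}\le C\sum_{j=\tau}^T\Big(\frac1j+\frac{(\tau/j)^q}{\tau^2}\Big)\le C\log\tau .$$
This proves (13).

*Step 6: vertex-steps with $J_w\le t$.* Take $\tau'=\tau$ and $I=\{h+1,\dots,\tau\}$. Let the first anchor $(w,o)$ be step $j+1$ of $\omega'$. For each $s\in I$, delete steps $\tau$ and $j+1$, and insert the vertex-step $(w,o)$ as step $s$. The resulting history $\omega$ has length $t$, and again $G_{t+1}(\omega')=G_t(\omega)+(w,u)$.

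This is a bijection between pairs $(\omega',s)$ and quadruples $(\omega,w,u,j)$ such that:

- $w$ arrives at a time $s\in I$, attaches to $\mathcal C$, and has $d_w(\tau)=1$;
- $u\in G_\tau\setminus\{w\}$;
- $\tau\le j<J_w\wedge t$.

The vector $v$ equals $-\mathbf e_k-\mathbf e_1$ on $(s,\tau]$, then $\mathbf e_l-\mathbf e_1$ on $(\tau,j]$, and $\mathbf e_k+\mathbf e_l$ on $(j,t]$. With $c_{kl}$ evaluated at $P_\tau$, Equations (7) and (10) give
$$\frac{\mu_v(\omega')}{\mathbb P_\tau(\omega)}\simeq c_{kl}\beta(u)\cdot d_w(t)\,\frac{(1-q)\kappa_j^{k1}S_{s-1}}{qp_k\kappa_{s-1}^{k1}S_j^2}\,\frac{R_s^kR_s^1R_t^k}{R_\tau^kR_j^1R_j^k}.$$
Sum over $j$, and divide by $|I|$ because each $\omega'$ is counted $|I|$ times. By the definition of $\Xi$, the result is $c_{kl}\alpha(w)\beta(u)$, where
$$\alpha(w)=e^{O(\Xi)}\phi_w\Psi_w,\qquad \phi_w=\frac{\Gamma_w}{|I|\,\pi_{s-1}^v(k,\mathcal C)}\le\frac C\tau .$$
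Here $\Gamma_w=\mathbf 1_{\{d_w(\tau)=1\}}\prod_{s\le i<\tau}(1-\tilde\lambda_i^k)^{-1}$, and $\tilde\lambda_i^k=\lambda_i^k+O(i^{-2})$ is the probability of touching a given node of degree one in group $k$. Thus $\Gamma_w$ is the final value of a bounded martingale starting from $1$.

By Lemma 3, replacing every $\Gamma_w$ by $1$ changes $\sum_{g_w=k}\phi_w$ by $O_2(\tau^{-1/2})$. After this replacement, each $s\in I$ contributes a term of size $O(1/\tau)$ with conditional mean $1/|I|$. Hence $\sum_{g_w=k}\phi_w=1+O_2(\tau^{-1/2})$. Lemma 3 and (13) also give
$$\sum_{g_w=k}\phi_w(\Psi_w+\mathbf 1_{\{J_w>t\}}-1)=O_2(\tau^{-1/2}).$$
The variable $\sum_w\phi_w\mathbf 1_{\{J_w\wedge N>t\}}$ is bounded, and by (12) its mean is $O(\eta^2+1/\tau)$. Therefore, on regular histories,
$$A^k:=\sum_{g_w=k}\alpha(w)=1+O_2(\tau^{-1/2}+\eta).$$

Apply (9) with $\psi(w,u)=c_{kl}\alpha(w)\beta(u)\mathbf 1_{\{w\ne u\}}$. The omitted diagonal has mean absolute value at most $C\tau^{-2}E\sum_w\Psi_w\xi_w(t)\le C/\tau$, by (6) and (13). With the diagonal included, the weights sum to
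$$\sum_{k,l}c_{kl}(A^k-1)(B^l-1)+\sum_l(P_\tau^l-p_l)(B^l-1).$$
By (8), (11) and Lemma 1(b), the mean absolute value of this sum is at most $C\tau^{-1/2}(\epsilon_\tau+\eta)$. Next, (13) gives
$$E\sum_wT\alpha(w)^2/d_w(t)\le C(T/\tau)^{q/2}\log\tau .$$
Together with (11), this bounds the last term of (9) by $C\eta\sqrt{\log\tau/\tau}$.

*Step 7: vertex-steps with $J_w>t$.* If $\eta^2\le1/\tau$, these histories have total $|\mu_v|$-mass $O(1/\tau)$ by (8) and (12). Assume now that $\eta^2>1/\tau$.

For $u\in G_{\tau-1}$, let $h_u$ be the larger of $h$ and the arrival time of $u$, and put $\nu_u=1/(\tau-h_u)$. Move step $\tau$ of $\omega'$ to each position $s\in(h_u,\tau]$, with weight $\nu_u$. The final graph is unchanged. By (7) and (10), this part of $\Delta_v$ equals
$$E_\tau\Big(F_{t+1}(G_{t+1})\sum_wc_{kl}\zeta_w\mathbf 1_{\{J_w\wedge N>t\}}\Big)+O(1/\tau).$$
The sum runs over nodes $w$ that arrive at some $s\in I$. We write $u=u(w)$ for the node to which $w$ attaches, and $(k,l)=(g_w,g_u)$. The $\mathcal F_\tau$-measurable weights are
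$$\zeta_w=\frac{\nu_u\mathbf 1_{\{d_w(\tau)=1\}}S_{s-1}}{qp_k\kappa_{s-1}^{kl}D_\tau^l}\frac{R_s^kR_s^l}{R_\tau^kR_\tau^l}
=e^{O(\Xi)}\frac{m_{\tau-1}^l}{D_{\tau-1}^l}\cdot\frac{\nu_u\xi_u(s-1)}{\pi_{s-1}^v(k,u)}\Gamma_w\le C\nu_u .$$
Since $\pi_{s-1}^v(k,u)\le C\xi_u(s-1)/\tau$,
$$E\sum_w\nu_{u(w)}^2\le\frac C\tau E\sum_u\nu_u\xi_u(h_u)\le\frac{C\log\tau}\tau.\tag{14}$$

Fix $(k,l)$, and sum $\nu_u\xi_u(s-1)\Gamma_w/\pi_{s-1}^v(k,u)$ over the corresponding nodes $w$. By Lemma 3 and (14), replacing $\Gamma_w$ by $1$ costs $O_2(\sqrt{\tau\log\tau})$. Replacing the resulting sum by its compensator costs the same. That compensator is
$$\sum_{u\in G_{\tau-1},\,g_u=l}\nu_u\sum_{h_u<s\le\tau}\xi_u(s-1).$$
It differs from $\sum_u\xi_u(\tau-1)=D_{\tau-1}^l/m_{\tau-1}^l$ by a sum of increments of the $\xi_u$ with predictable coefficients in $[0,1]$. This difference is a martingale with bounded increments, so it is $O_2(\sqrt\tau)$.

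Thus, on $\{N>\tau\}$, the weights $\zeta_w$ of each pair $(k,l)$ sum to $1+O_2(\sqrt{\log\tau/\tau})$. Fix $k$ and put $y_w=c_{kl}\zeta_w\mathbf 1_{\{N>\tau\}}$ for $g_w=k$. Since $\sum_lc_{kl}=0$,
$$E\Big[\sum_wy_w^2+\Big(\sum_wy_w\Big)^2\Big]\le C\log\tau/\tau .$$

Consider the nodes of group $k$ that arrived after $h$ and have degree one in $G_\tau$. Given $\mathcal F_\tau$, their indicators $\mathbf 1_{\{J_w\wedge N>t\}}$ are exchangeable. Let $\delta_1$ be their common mean and $\delta_2$ the mean of a product of two of them. By (12), $0\le\delta_2\le\delta_1\le C\eta^2$. The conditional second moment of $\sum_wy_w\mathbf 1_{\{J_w\wedge N>t\}}$ is
$$(\delta_1-\delta_2)\sum_wy_w^2+\delta_2\Big(\sum_wy_w\Big)^2 .$$
So this part of $\Delta_v$ is $O(\eta\sqrt{\log\tau/\tau})$. Steps 4, 6 and 7 together prove the theorem. ∎

**Proof of Theorem 2.** A vertex-step between different groups has conditional probability $q\theta(1-\sum_kp_kP_t^k)$, and $1-\sum_kp_kP_t^k\ge1-\max_kp_k>0$. The laws of one step under $\theta_1$ and $\theta_2$ therefore have Hellinger affinity at most $1-c$, whatever the past. By Markov's inequality for the square root of the likelihood ratio, the likelihood at $\tau\pm j$ is at least that at $\tau$ with probability at most $(1-c)^j$. Sum over $j$. ∎

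**Proof of Theorem 3.** We have $c\sqrt{n/\log n}\le\underline r\le n$. By Theorem 1, $d_{TV}(Q_n,Q_\tau)\le C(\tau-n)/\underline r$ for $\tau\in[n,2n]$.

Put $B=\lceil2/\delta\rceil$ and $\tau_i=n+i\lceil2c_\delta\underline r\rceil$ for $1\le i\le B$. These points lie in $[n,2n]$ if $c_\delta$ is small and $n$ is large. The events $\{|\hat\tau-\tau_i|<c_\delta\underline r\}$ are disjoint, so one of them has $Q_n$-probability at most $\delta/2$. Its $Q_{\tau_i}$-probability is at most $\delta/2+CBc_\delta$, which is at most $\delta$ for small $c_\delta$. ∎

The last lemma shows that Stage 1 identifies the path of the degree share.

**Lemma 4.** *For admissible pairs $(x,\sigma)$ and $(x',\sigma')$, put $\varrho=|x-x'|+|x||\sigma-\sigma'|/n$. For large $n$ and all $T\ge4n$,*
$$\max_{1\le y\le2}|\partial_y\bar M_T(y;x,\sigma)-\partial_y\bar M_T(y;x',\sigma')|\ge cn\varrho .$$

**Proof of Lemma 4.** Since $n^{\rho_1/4}\epsilon_n\log n\to0$, we have $\bar P_t=p_1+o(1)$ and $\bar m_t=(t/n)^a(1+o(1))$ uniformly. Primes will refer to the second pair. Put $k(u)=\varrho^{-1}\log(\bar m_{nu}/\bar m'_{nu})$ on $[n^{-1/2},T/n]$, and $k=0$ elsewhere. By (5),
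$$|\bar P_{nu}-\bar P'_{nu}|\le C\varrho\begin{cases}u^{-\rho_1/2},&u\le1,\\u^{-q/2},&u\ge1,\end{cases}\qquad |k(u)|\le C\max(1,u^{-\rho_1/2}).\tag{15}$$
Moreover, $k$ has uniformly bounded variation on compact subsets of $(0,\infty)$, and it is uniformly Lipschitz on $[1/2,1]$ and $[2,4]$.

Suppose that the lemma fails along a sequence with $n\to\infty$. By Helly's theorem, a subsequence of the functions $k$ converges pointwise to some $k_\infty$. We have $\partial_y\bar M_T=2qp_1\int\bar m_s(\bar m_s+y)^{-3}ds$. The mean value theorem and dominated convergence give, with $m=u^a$,
$$\int_0^\infty k_\infty(u)\,m\,\partial_m\frac m{(m+y)^3}\,du=0\qquad(1\le y\le2).$$

Let $\mathcal J(y)=\int k_\infty(u)m(m+y)^{-3}du$. By homogeneity, the last display says that $2\mathcal J+y\,\partial_y\mathcal J=0$. By analyticity, $y^2\mathcal J(y)$ is constant on $(0,\infty)$. It tends to zero as $y\downarrow0$, by dominated convergence, since $\rho_1<2$ and $2a>1$. Thus $\mathcal J=0$. Now write $(m+y)^{-3}=\frac12\int_0^\infty v^2e^{-v(m+y)}dv$. Uniqueness of the Laplace transform, used twice, gives $k_\infty=0$ almost everywhere. Hence $k\to0$ uniformly on $[1/2,1]$ and $[2,4]$.

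On these two intervals, $\bar P_{nu}-\bar P'_{nu}$ equals $\delta_1u^{-\rho_1/2}$ and $\delta_2u^{-\rho_2/2}$ respectively, where
$$\delta_1=x-x',\qquad \delta_2=x(\sigma/n)^\nu-x'(\sigma'/n)^\nu,\qquad \nu=(\rho_2-\rho_1)/2\ne0 .$$
Put $\delta_3=x(\sigma-\sigma')/n$. Then $\varrho=|\delta_1|+|\delta_3|$, and $\delta_2=c_1\delta_1+c_3\delta_3$ with $|c_1|,|c_3|\asymp1$. So no two of the $\delta_i$ can be $o(\varrho)$.

However, the convergence of $k$ gives $\delta_i=o(\varrho)$ for each $i\in\{1,2\}$ with $\theta_i<1$. This is a contradiction unless one $\theta_i$ equals $1$. In that case only the other phase contributes to $k(1)-k(2)$. Up to $o(1)$, this difference is the contribution of the interval between $\sigma$ and $\sigma'$, which has size $\asymp|\delta_3|/\varrho$. Hence $\delta_3=o(\varrho)$, again a contradiction. ∎

**Proof of Theorem 4.** We drop the index of group 1 and write $\eta=\eta_n$. Take $h=\lceil\sqrt n\rceil$ and $m_h=(h/n)^a$. With probability tending to one no stopping occurs, and $m_t=(t/n)^a(1+o(1))$ uniformly.

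Put $z_t=m_t/(m_t+y)$ and
$$Z_t=\sum_u(1-z_t^{d_u(t)}),\qquad M_t=D_t/m_t-\partial_yZ_t=\frac1{m_t}\sum_ud_u(t)(1-z_t^{d_u(t)+1}).$$
Define $Y_t$ like $Y$, using $G_t$ and $z_t$. Define $H_t$ like $\bar H_t$, with the bars removed.

*Step 1: martingale estimates.* We prove moment bounds uniformly for $y$ in a fixed small complex neighbourhood of $[1/2,2L]$. By Cauchy's formula, they then hold for suprema over $[1/2,2L]$ and for derivatives in $y$.

By Lemma 2, the increments of $Z_s$ are $O(\min(1,1/m_s))$. Their conditional means are $qp(1-z_{s+1})+O(s^{-1}\min(1,1/m_s))$. The increments of $D_s/m_s$ are $O(1/m_s)$, with conditional means $qp/m_{s+1}$. Since $\sum_{s>t}m_s^{-2}\le Cn(n/t)^{1-q}$ for $t\ge n$,
$$Z_t=qp\sum_{h<s\le t}(1-z_s)+O_2(\sqrt n),\tag{16}$$
$$\max_{t\le t'\le T}\Big|M_{t'}-M_t-qp\sum_{t<s\le t'}\frac{1-z_s^2}{m_s}\Big|=O_2\big(\sqrt n\,(n/t)^{(1-q)/2}\big)\qquad(t\ge n).\tag{17}$$
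In particular, $M_t=O_2(n)$ and $E|H_t|\le C(n/t)^q$ for $t\ge n$.

We next show that, if $\eta\ge n^{-1/2}$,
$$E\Big|Y_T-\sum_{h\le s<T}\kappa_sH_s\Big|\le C\sqrt n/\eta.\tag{18}$$
First, $|Y_h|\le C\sqrt n$. For an existing edge that is not a loop, the two factors have conditional covariance of size at most $C|z|^{d_w+d_u}|1-z|^2d_wd_u/s^2=O(s^{-2})$. By Lemma 2, the existing edges together have drift $O(1/s)$. The new edge has conditional mean
$$\kappa_sH_s+O(1/s)+O\Big(s^{-2}\sum_ud_u^2|z_{s+1}|^{d_u}\Big),$$
where the last term accounts for loops. That term is $O(1/s)$ for $s\le n$.

For $s\ge n$, put $\varphi_u=\min(1,d_u(s)/m_s)$. Applying (6) at the arrival of each node after $n$ gives $E\sum_u\varphi_u^2\le Cn$. The loop term is at most $Cs^{-2}m_s^2\sum_u\varphi_u^2$, whose mean is $O(n^{-1}(n/s)^q)$. All the drift errors therefore sum to $O(\log T+\eta^{-2})=O(\sqrt n/\eta)$ in mean.

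For the variance, note that $|1-z_s^{d_u}|\le C\varphi_u$, with a matching lower bound at $y=1$. Touching $u$ changes the terms of existing edges by at most $C|z|^{d_u}|1-z|\sum_{w\sim u}\varphi_w\le C$. Together with Lemma 2, this shows that the increments of $Y_s$ are bounded. It also shows that the existing edges contribute at most $CY_s(1)/s$ to the conditional mean of the absolute increment.

The drift calculation at $y=1$ gives $EY_s(1)\le Cs\min(1,(n/s)^q)$, and it bounds the mean absolute contribution of the new edge by $C\min(1,(n/s)^q)$. Hence the martingale part has variance at most $C\sum_s\min(1,(n/s)^q)\le Cn/\eta^2$. This proves (18).

The variables $z_t$ depend only on $y/m_t$, and (16)–(18) hold with suprema over $y$. We may therefore multiply all $m_t$ by the random factor $m^*/m_T=1+o(1)$ and keep these estimates for $y\in[1,L]$. Now $M_T=M$ and $Y_T=Y$.

*Step 2: the first stage.* Call a random admissible pair *accurate* if, uniformly in $h\le t\le T$,
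$$|P_t-\bar P_t|+|\log(m_t/\bar m_t)|=O_P(e_t).$$
By Lemma 1 and (2), the pair $(x_n,\tau)$ is admissible with probability tending to one, and it is accurate. Errors from replacing sums by integrals are absorbed in $e_t\ge1/t$.

Differentiate (16) twice. Since $\sum_te_t\min(1,m_t^{-2})\le C\sqrt n$, the criterion of Stage 1 is $O_P(\sqrt n)$ at $(x_n,\tau)$. Lemma 4 gives
$$|\hat x-x_n|+|x_n||\tilde\tau-\tau|/n=O_P(n^{-1/2}).$$
By Lemma 1(b), $|\tilde\tau-\tau|=O_P(\sqrt n/\epsilon_n)$. This proves the theorem when $\eta<\epsilon_n$. By (15), the pair $(\hat x,\tilde\tau)$ is also accurate.

*Step 3: the second stage.* Let $\eta\ge\epsilon_n$, and let bars refer to $(\hat x,\tilde\tau)$. Differentiating (5) gives
$$\partial_t\bar M_t=qp(1-\bar z_t^2)/\bar m_t .\tag{19}$$
Thus $0\le\bar m_t\bar M_t\le2t$ and $0\le\bar H_t\le1$. For $t\ge n$ and fixed $y$, we also have $\bar M_t\asymp n$ and $\bar M_T-\bar M_t\le Cn(n/t)^{1-q}$.

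For $t\le n$, accuracy and (16) give
$$m_tM_t-\bar m_t\bar M_t=O_P(te_t)+(t/n)^aO_2(\sqrt n).$$
For $t\ge n$, Equations (17) and (19) then give $\max_t|M_t-\bar M_t|=O_P(\sqrt n)$ and
$$\frac{M_t}{M_T}-\frac{\bar M_t}{\bar M_T}=O_P(1)\,O_2\big(n^{-1/2}(n/t)^{(1-q)/2}\big).\tag{20}$$
All the $O_P$ factors are uniform in $t$.

Insert (18) in $V(y,\tau)$. The times $t\le n$ contribute $O_P(\sqrt n)$. For $t\ge n$, the term of $H_t$ that is linear in $M_t$ has size $n/t$ and relative error $O_P(n^{-1/2})$. It contributes $O_P(\sqrt n\log(T/n))$.

For the quadratic term, put $w_t=(1-q)n^2\kappa_tm_t^2/(4t^2)\asymp(n/t)^q$. Define $\bar w_t$ in the same way from $\bar m_t$, $\bar P_t$ and $\theta_\tau(t)$, so that $w_t/\bar w_t=1+O_P(n^{-1/2})$. Write
$$w_tM_t^2/M_T^2=w_t-w_t(1-M_t^2/M_T^2).$$
By (20), replacing the last term by its barred version costs in total
$$O_P\Big(n^{-1/2}\sum_{n\le t<T}(n/t)^{(1+q)/2}\Big)=O_P(\sqrt n/\eta).$$
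Consequently, for $y\in\{1,L\}$,
$$V(y,\tau)=\sum_{n\le t<T}(w_t-\bar w_t)+O_P(\sqrt n/\eta).$$
The sum does not depend on $y$, so it cancels in the criterion when $T\ge Ln$. When $T<Ln$, it is $O_P(\sqrt n)$. In both cases the criterion of Stage 2 is $O_P(\sqrt n/\eta)$ at $\sigma=\tau$.

Finally,
$$\partial_\sigma V(y,\sigma)=(\theta_1-\theta_2)(1/\bar P_\sigma-1)\,n^2\bar H_\sigma(y)/\bar M_T(y)^2 .$$
At $y=1$, this derivative has constant sign and is bounded away from zero on $[n,2n]$. If $T\ge Ln$, then (19) gives $\bar M_T(L)\ge cnL^{q/2}$, so the derivative at $y=L$ is $O(L^{-q})$. Neither constant depends on $L$. For large $L$, the function inside the criterion is therefore monotone, with slope bounded away from zero. Hence $|\hat\tau-\tau|=O_P(\sqrt n/\eta)=O_P(r)$. ∎
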